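\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\RR{{\mathbb R}}
\newcommand\cC{{\mathcal C}}
\newcommand\cK{{\mathcal K}}
\newcommand\cL{{\mathcal L}}
\newcommand\cS{{\mathcal S}}
\newcommand\cT{{\mathcal T}}
\newcommand\cU{{\mathcal U}}
\newcommand\cV{{\mathcal V}}
\newcommand\cW{{\mathcal W}}
\newcommand\cX{{\mathcal X}}
\newcommand\cY{{\mathcal Y}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title[Sparsest signals below the uniqueness threshold]
{Stable recovery of sparsest signals below the uniqueness threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
It takes $2s$ linear measurements to determine every $s$-sparse vector in
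$\RR^n$, and about $(1+1/L)s$ to narrow it down to $L$ candidates. We show that,
up to $\epsilon n$ extra measurements, this bound is attained for every $L$ by a
deterministic matrix and a polynomial-time decoder. The decoder works for all
signals, and its sensitivity to noise does not grow with $n$. In particular,
$s+\epsilon n$ measurements suffice to find all $s$-sparse solutions. For the
same matrices and small $q$, the $\ell^q$-minimization problem can be solved in
polynomial time, for arbitrary data, to within a factor close to one in
$\|\cdot\|_q^q$.
\end{abstract}

\maketitle

\section{Introduction and Main Results}

For $x\in\RR^n$ and $q>0$ put $\|x\|_q=(\sum_i|x_i|^q)^{1/q}$, and let
$\|x\|_0$ count the nonzero entries of $x$. The vectors with $\|x\|_0\le s$ are
called {\em $s$-sparse}. They form a set $\Sigma_s$, and
$\sigma_s(x)=\min_{x'\in\Sigma_s}\|x-x'\|_1$ is the distance from $x$ to this
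set.

\bigskip

Given an $m\times n$ matrix $A$ and data $z\in\RR^m$, we want the $s$-sparse
solutions of
\begin{equation}\label{system}
Ax=z .
\end{equation}
Sun \cite{sun} proved that if \eqref{system} never has two $s$-sparse solutions,
then for some $0<q\le1$ each of them is recovered by
\begin{equation}\label{lq}
\min\|x\|_q^q\quad\text{subject to}\quad Ax=z .
\end{equation}
He also showed that the recovery is stable, and that $q$ may be taken
proportional to $1-\delta_{2s}(A)$, where $\delta_{2s}$ is the restricted
isometry constant. The sharp relation between $q$ and $\delta_{2s}$ is due to
Zhang and Li \cite{zhangli}.

This theory has two limits. It supplies no algorithm, because \eqref{lq} is
NP-hard for $q<1$ \cite{gjy}. It also stops at $m=2s$, although $s+1$ generic
measurements already leave only finitely many $s$-sparse solutions, and usually
just one. Between $s+1$ and $2s$, the best one can ask for all signals is a short
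list of candidates. Its length is constrained by the generalized Singleton bound
of coding theory.

\begin{prop}[\cite{roth,st}]\label{lower}
Let $n\ge s+\lfloor s/L\rfloor$. If \eqref{system} has at most $L$ solutions in
$\Sigma_s$ for every $z$, then $m\ge s+\lfloor s/L\rfloor$.
\end{prop}

Our main result is that, for sparsity proportional to $n$, stability and
polynomial running time cost almost nothing beyond this bound.

\begin{thm}\label{main}
For each $\epsilon\in(0,1)$ there are constants $C$ and $n_0\ge2/\epsilon$ and
two deterministic polynomial-time algorithms with the following properties.
Given $n\ge n_0$ and $\epsilon n<m\le n$, the first constructs a rational
$m\times n$ matrix $A$ with singular values in $[1/2,1]$. The second receives
rational $z\in\RR^m$ and $\eta>0$, and positive integers $s,L$ with
\begin{equation}\label{range}
\Big(1+\frac1L\Big)s\le m-\epsilon n .
\end{equation}
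It returns $\hat x_1,\dots,\hat x_L$ such that
\begin{equation}\label{error}
\min_{1\le j\le L}\|x-\hat x_j\|_1\le C\sigma_s(x)+C\sqrt n\,\|Ax-z\|_2+\eta
\quad\text{for all }x\in\RR^n .
\end{equation}
\end{thm}

Running time is measured in $n$ and the bit length of the input, for fixed
$\epsilon$. The decoder is not told the noise level. Apart from the term
$\epsilon n$, it gives two candidates from $3s/2$ measurements, three from
$4s/3$, and so on. If $\lceil\epsilon n\rceil$ random rows are added, then with
high probability \eqref{error} improves to
\begin{equation}\label{error2}
\min_{1\le j\le L}\|x-\hat x_j\|_2\le Cn^{-1/2}\sigma_s(x)+C\|Ax-z\|_2+\eta ;
\end{equation}
see the end of Section \ref{sec.main}. In the language of error correction over
the reals \cite{ct}, $\ker A$ is a code of rate $R=1-m/n$. It can be stably list
decoded when any fraction $\frac L{L+1}(1-R-\epsilon)$ of the entries is
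corrupted, and this approaches the capacity $1-R$.

The theorem is asymptotic. It says nothing useful when $s=o(n)$. Both algorithms
contain a finite amount of data depending only on $\epsilon$. Some of these data,
and the constant $C$, come from compactness arguments, and we give no bounds for
them.

\bigskip

Taking $L=\lceil1/\epsilon\rceil$ brings the number of measurements down to the
number of nonzero entries.

\begin{cor}\label{exact}
Let $A$ be as in Theorem \ref{main}, and let $s+1\le m-2\epsilon n$. Then
\eqref{system} has at most $\lceil1/\epsilon\rceil$ solutions in $\Sigma_s$, and
for rational $z$ all of them can be computed exactly in polynomial time. On each
support of size at most $s$, every $x$ outside a finite union of proper subspaces
is the only $s$-sparse solution for the data $Ax$.
\end{cor}

The rate $m/s\to1$ was known to be attainable for random signals. Wu and
Verd\'u \cite{wv} identified it as the information-theoretic limit. Spatially
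coupled matrices with message passing reach it when the entries have a known
distribution, as proposed in \cite{krz} and proved in \cite{djm}; see \cite{bkzz}
for error correction. Those results do not cover all signals. For all signals,
generic Vandermonde matrices attain the generalized Singleton bound \cite{bgm},
but that theorem gives neither a decoder nor stability. The algebraic list
decoder of Guruswami and Sudan \cite{gs} needs about $2s-s^2/n$ measurements;
algebraic list decoding was brought to compressive sensing in \cite{ph}. Such
decoders use exact arithmetic, and the Vandermonde matrices behind them have
exponentially ill-conditioned submatrices \cite{moitra}.

Over finite alphabets, capacity is reached efficiently by folded Reed--Solomon
codes \cite{gr,cz} and by expander codes \cite{jmst,srt}. The symbols of these
codes are long vectors, so their real analogues handle only signals whose nonzero
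entries fill a few prescribed blocks. For $m/n$ bounded away from one, we know of
no earlier polynomial-time decoder that works below $2s$ measurements, for all
signals, with stability independent of $n$.

\bigskip

Our second result returns to \eqref{lq}. The matrices of Theorem \ref{main} are
nearly optimal for $\ell^q$-minimization with an exponent independent of $n$, and
yet the minimum can be approximated for arbitrary data. A minimizer may have as
many as $m$ nonzero entries, which is why part (ii) uses decoding up to
$s\approx m$.

\begin{thm}\label{lqthm}
Let $A$ be as in Theorem \ref{main}. There is $C'\ge1$, depending only on
$\epsilon$, for which the following hold.
\begin{itemize}
\item[(i)] If $2s\le m-3\epsilon n$ and $0<q\le1/C'$, then each $x\in\Sigma_s$ is
the unique solution of \eqref{lq} with $z=Ax$.
\item[(ii)] If $m\ge4\epsilon n$, then for all rational $z\in\RR^m$ and
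$q\in(0,1]$ one can compute in polynomial time a solution $\hat x$ of
\eqref{system} with
$$\|\hat x\|_q^q\le (C')^q\,\frac m{m-3\epsilon n}\,\min_{Ax=z}\|x\|_q^q .$$
\end{itemize}
\end{thm}

Our third result controls the length of the list. For $L=1$ it is the null space
property $\|h\|_1\le C\sigma_{2s}(h)$, $h\in\ker A$, of Cohen, Dahmen and DeVore
\cite{cdd}.

\begin{thm}\label{nsp}
Let $A$ be as in Theorem \ref{main}, and let $s,L$ satisfy \eqref{range}. If
$Ax_0=\dots=Ax_L$, then
$\|x_i-x_j\|_1\le C(\sigma_s(x_i)+\sigma_s(x_j))$ for some $i\ne j$.
\end{thm}

The key step is Lemma \ref{fold}. A generic matrix of fixed size, with rows
scaled by increasing powers of a small number, turns a count of parameters into
approximate rank conditions on blocks of coordinates. This converts scattered
sparsity into block structure with almost no loss of dimension. The proof adapts
the argument that generic initial ideals are Borel-fixed
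\cite[Section 15.9]{eis}. Since the conversion is only approximate, the decoder
gains one bit of accuracy at a time, and it uses Theorem \ref{nsp} to prune its
list as it goes.

The block structure is handled with real and robust versions of ideas from coding
theory. We use expander codes as in \cite{ael,jmst}, and over the reals as in
\cite{glw}. Subspace designs come from \cite{gx}, and expander constructions of
them over finite fields from \cite{ggh}. The induction in the proof of Theorem
\ref{nsp} follows Chen and Zhang \cite{cz}. Lemma \ref{threshold} is a form of
the local-to-global argument of \cite{brs}, and it plays the part that weak
regularity plays in \cite{srt}.

\section{Proofs}

We first construct the matrix. Then we prove Theorem \ref{nsp}, Theorem
\ref{main}, and their consequences.

For a matrix $Z$ with $d$ columns, $\|Z\|_p$ is the $\ell^p$ norm of its entries,
and
$$\mu_p(Z)=\min\{\|Z\xi\|_p:\ \|\xi\|_p=1\},\qquad p=1,2 .$$
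We write $Z\in\cV^d$ when its columns lie in $\cV$. Distances are taken in
$\ell^1$ unless stated otherwise. Every subspace has an Auerbach basis: a basis
$\phi_i$ with $\|\phi_i\|_1=1$, together with biorthogonal vectors $\psi_i$ with
$\|\psi_i\|_\infty=1$. Apply this to the column space of $Z$. If $\mu_1(Z)>0$, we
get an invertible $G$ with
\begin{equation}\label{normalize}
\|ZG\|_1=d,\qquad \mu_1(ZG)\ge\frac1d,\qquad
\|EG\|_1\le\frac{d\,\|E\|_1}{\mu_1(Z)}\ \text{ for all }E .
\end{equation}

Fix an integer $L_0\ge25/\epsilon$, and put
$$\beta=1/L_0,\qquad d_0=L_0^3,\qquad t=L_0^4,\qquad Q=2^{L_0+1}L_0^3 .$$
The constants $K,K_1,K_2$ and those implied by $O(\cdot)$ depend on $\beta$
alone. In particular they do not depend on the parameters $\lambda,\gamma,\Delta,M$
introduced below.

\subsection{Construction of the matrix}

We need two building blocks of fixed size. For a matrix $Z$, let $Z_{>p}$ be the
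matrix left after deleting its first $p$ rows.

\begin{lem}\label{fold}
Let $b\ge1$ and $\gamma>0$. Suppose we are given finitely many sets
$\cK\subset\RR^{b\times d}$, each the image of $\RR^D$ under a polynomial map,
where $d$ and $D$ may depend on $\cK$. Then there is an invertible rational
$b\times b$ matrix $B_0$ such that, for each $\cK$ and each $X\in\cK$, some $Z'$
satisfies
\begin{equation}\label{fold.eq}
\|B_0X-Z'\|_1\le\gamma\|B_0X\|_1\qquad\text{and}\qquad
\sum_{p=1}^{b}\rank Z'_{>p}\le D .
\end{equation}
\end{lem}

\begin{proof}
Fix $\cK$. Let $P$ be the space of homogeneous polynomials of degree $e$ on
$\RR^{b\times d}$, and let $I\subset P$ consist of those vanishing on $\cK$. If
the map defining $\cK$ has degree $k$, then $I$ has codimension at most
$\binom{ke+D}{D}$. Choose $e$ so that this is less than $\binom{e+D+1}{D+1}$.

The group $GL_b(\RR)$ acts on $P$ by $(gf)(Z)=f(g^{-1}Z)$, and hence on
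$\bigwedge^{\dim I}P$. Let $\omega$ be the vector of this exterior power that
represents $I$. The weight of a monomial is the sum of the row indices of its
variables, with multiplicity, and weights add in exterior products. The matrix
$\Theta={\rm diag}(\theta,\theta^2,\dots,\theta^b)$ multiplies a vector of weight
$j$ by $\theta^{-j}$. An upper triangular matrix with unit diagonal changes such
a vector only by terms of higher weight.

Let $\Omega$ be the span of the orbit of $\omega$. It is invariant under all
$\Theta$, so it is the sum of its weight components. Let $\pi$ be the projection
onto the highest weight that occurs in $\Omega$. The rational function
$V\mapsto\pi(V\omega)$ is not identically zero. We can therefore choose one
invertible rational $V$ such that $\omega_0=\pi(V\omega)\ne0$ for every one of
the sets $\cK$. As $\theta\to0$, the subspaces $\Theta VI$ converge to the
subspace $J\subset P$ represented by $\omega_0$, and $\dim J=\dim I$. If $g$ is
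upper triangular with unit diagonal, then $g\omega_0-\omega_0$ lies in $\Omega$
and has only higher weights, so it is zero. Thus $gJ=J$.

Let $Z\ne0$ be a common zero of $J$. Then $J$ vanishes at $gZ$ for all these $g$.
The points $gZ$ form an affine subspace that avoids the origin and has dimension
$D'=\sum_p\rank Z_{>p}$. The restrictions of $P$ to it are all polynomials of
degree at most $e$. So $\binom{e+D'}{D'}$ is at most the codimension of $J$,
which forces $D'\le D$.

We claim that $B_0=\Theta V$ works for all small rational $\theta>0$. Otherwise
\eqref{fold.eq} fails for some $\cK$ and some $X_\theta\in\cK$ along a sequence
$\theta\to0$. Pass to a subsequence on which
$\Theta VX_\theta/\|\Theta VX_\theta\|_1$ converges. The limit $Z$ is a common
zero of $J$, so $\sum_p\rank Z_{>p}\le D$. Then
$Z'=\|\Theta VX_\theta\|_1Z$ satisfies \eqref{fold.eq} for small $\theta$, a
contradiction.
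\end{proof}

In the next lemma $\ell=t\Delta$, and $\RR^\ell$ is divided into $\Delta$ blocks
of length $t$, indexed by $e$. It is essential that $K$ does not depend on
$\Delta$.

\begin{lem}\label{inner}
There is a constant $K$ such that, for each $\Delta\ge1$ and each positive
multiple $\rho\le1-3\beta$ of $\beta$, some rational subspace
$\cV_\rho\subset\RR^\ell$ of codimension at most $(\rho+3\beta)\ell$ has the
following property. If $d\le d_0$, $Z\in\cV_\rho^d$, and the blocks $Z'_e$ of
$Z'\in\RR^{\ell\times d}$ have average rank at most $\rho d$, then
\begin{equation}\label{inner.eq}
\mu_1(Z)\le\sqrt\ell\,\mu_2(Z)\le K\|Z-Z'\|_1 .
\end{equation}
\end{lem}

\begin{proof}
Let $\mathcal O_d$ be the set of $\ell\times d$ matrices with orthonormal columns
and average block rank at most $(\rho+\beta)d$. Write each block as $P_eU_e$,
where the rows of $U_e$ are an orthonormal basis of its row space. Choose the
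ranks, approximate each $U_e$, and approximate the whole family $(P_e)$, which
has Euclidean norm $\sqrt d$. For $0<c<1$ this gives a Euclidean $c$-net in
$\mathcal O_d$ of size at most
$$O(1/c)^{(\rho+\beta)d\ell+d^2\Delta}\le O(1/c)^{(\rho+2\beta)d\ell},$$
because $d\le\beta t$.

Let $H$ be a standard Gaussian $(\rho+3\beta)\ell\times\ell$ matrix. For fixed
$Y\in\mathcal O_d$ the matrix $HY$ is standard Gaussian, so
$\|HY\|_2\le4c\sqrt\ell$ has probability at most $O(c)^{(\rho+3\beta)d\ell}$. The
operator norm of $H$ is less than $3\sqrt\ell$ with probability at least
$1-\exp(-\ell/2)$. Take $c=c(\beta)$ small and apply the union bound. We obtain
$H$ of operator norm less than $3\sqrt\ell$ with $\|HY\|_2>c\sqrt\ell$ for all
$d\le d_0$ and $Y\in\mathcal O_d$. These conditions are open, so $H$ may be taken
rational. Set $\cV_\rho=\ker H$.

The first inequality in \eqref{inner.eq} is immediate. For the second, put
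$\tau=\|Z-Z'\|_1$. At most $\beta\Delta$ blocks have
$\|Z_e-Z_e'\|_1>\tau/(\beta\Delta)$. Replace $Z'_e$ by $Z_e$ on these blocks. The
result $Z''$ has average block rank at most $(\rho+\beta)d$, and
$\tau':=\|Z-Z''\|_2\le\tau/\sqrt{\beta\Delta}$. If $\mu_2(Z)>2\tau'$, then
$Y=Z''(Z''^{T}Z'')^{-1/2}$ belongs to $\mathcal O_d$, and
$c\sqrt\ell<\|HY\|_2\le6\sqrt\ell\,\tau'/\mu_2(Z)$. In either case
$\mu_2(Z)\le6\tau'/c$. So $K=6\sqrt{t/\beta}/c$ will do.
\end{proof}

Taking $d=1$ and $Z'=0$ gives
$\sum_e\|h_e\|_1^2\le t\|h\|_2^2\le K^2\|h\|_1^2/\Delta$ for $h\in\cV_\rho$.
Hence, for every $M>0$,
\begin{equation}\label{heavy}
\sum_{e:\ \|h_e\|_1>M\|h\|_1/\Delta}\|h_e\|_1\le\frac{K^2}M\|h\|_1 .
\end{equation}

\bigskip

Now we assemble the matrix. Let $\lambda,\gamma\in(0,1)$ be small. They will be
fixed in the proof of Lemma \ref{halve}, in terms of $\beta$ only.

{\em The graph.} For each $k$, the Margulis--Gabber--Galil graph is an explicit
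$8$-regular multigraph on $k^2$ vertices whose nontrivial eigenvalues have
absolute value at most $5\sqrt2$ \cite[Section 8]{hlw}. Take the bipartite double
cover of a suitable fixed power of it. This is a $\Delta$-regular multigraph,
$\Delta=\Delta(\lambda)$, with $N=k^2$ left vertices $u$ and $N$ right vertices
$w$. Let $\Delta W_{uw}$ be the number of edges between $u$ and $w$. Then
\begin{equation}\label{gap}
\|W-N^{-1}{\bf 1}{\bf 1}^T\|_{\rm op}\le\lambda .
\end{equation}
Attach $t$ coordinates to each edge, for a total of $\bar n=N\ell$. For
$n\ge n_0$ we can choose $k$ divisible by $Q$ with $n\le\bar n\le2n$. For
$h\in\RR^{\bar n}$, write $h_e\in\RR^t$ for its part on an edge $e$, and
$h_v\in\RR^\ell$ for its part on the edges at a vertex $v$. The same notation
applies to matrices with $\bar n$ rows.

Let $\rho$ be the largest multiple of $\beta$ with $(\rho+7\beta)\bar n\le m$.
Since $m>\epsilon n$, we have $\rho>4\beta$. Define
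$$\cT=\{h:\ h_u\in\cV_\rho\text{ for all left }u,\quad
h_w\in\cV_\beta\text{ for all right }w\}.$$
Its codimension is at most $(\rho+7\beta)\bar n\le m$.

{\em The change of coordinates.} Divide the right vertices into groups of $Q$.
Each group carries $b=Q\ell$ coordinates, listed vertex by vertex. Apply Lemma
\ref{fold} to the following sets.
\begin{itemize}
\item[(a)] Fix $d\le L_0$, a partition of the $b$ rows into at most $2^{L_0+1}$
classes $I_j$, and integers $d_j\le d$. Take the matrices whose rows in $I_j$
have rank at most $d_j$ for every $j$. Here $D=\sum_jd_j(|I_j|+d)$.
\item[(b)] Fix $d=L_0$ and subsets $S_1,\dots,S_d$ of the rows, of a common size
$k$. Take the matrices with columns $\xi_j-c_jx$, where $\xi_j$ is supported on
$S_j$, $c_j\in\RR$ and $x\in\RR^b$. Here $D=dk+d+b=L_0(k+1+\beta b)$.
\end{itemize}
Let $B$ act as $B_0$ on every group. After rescaling $B_0$,
$$\|Bx\|_1\le\|x\|_1\le C_1\|Bx\|_1,$$
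where $C_1$ does not depend on $n$ or $m$. Put $\cC=B^{-1}\cT$.

{\em The matrix.} Choose a rational subspace of
$\{x\in\RR^n:(x,0)\in\cC\}$ of codimension exactly $m$ in $\RR^n$. The rows of
$A$ are a rational orthogonal basis of its orthogonal complement, scaled to have
lengths in $[1/2,1]$. All of this takes polynomial time.

Suppose that \eqref{range} holds, and replace $L$ by $\min(L,L_0)$. Then
$(1+1/L)s\le m-24\beta n$. Since $\rho\bar n>m-8\beta\bar n$, we may assume in
the next two subsections that
\begin{equation}\label{range2}
L\le L_0\qquad\text{and}\qquad(1+1/L)s\le(\rho-4\beta)\bar n .
\end{equation}

\subsection{Proof of Theorem \ref{nsp}}

We use three lemmas. The first says that vectors in $\cT$ cannot concentrate on
few vertices.

\begin{lem}\label{spread}
If $h\in\cT$ and $U$ is a set of at most $\alpha N$ vertices on one side, then
$\sum_{v\in U}\|h_v\|_1=O(\alpha^{1/4}+\lambda^{1/2})\|h\|_1$.
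\end{lem}

\begin{proof}
Put $a_v=(\|h_v\|_1/\Delta)^{1/2}$, so that $\sum a_v^2=\|h\|_1/\Delta$ on each
side. By \eqref{heavy}, the edges with $\|h_e\|_1>Ma_v^2$ at one of their
endpoints $v$ carry at most $2K^2\|h\|_1/M$. Every other edge $e=uw$ has
$\|h_e\|_1\le Ma_ua_w$. By \eqref{gap} and the Cauchy--Schwarz inequality, the
edges of the second kind that meet $U$ carry at most
$M(\sqrt\alpha+\lambda)\|h\|_1$. Take $M=(\sqrt\alpha+\lambda)^{-1/2}$.
\end{proof}

The second lemma passes from the local space $\cV_\rho$ to $\cT$.

\begin{lem}\label{design}
There are $\lambda_1>0$ and $K_1$, depending only on $\beta$, such that the
following holds when $\lambda\le\lambda_1$. If $d\le d_0$, $Z\in\cT^d$ and
$N^{-1}\sum_w\rank Z'_w\le(\rho-\beta)d$, where $w$ runs over the right vertices,
then $\mu_1(Z)\le K_1\|Z-Z'\|_1$.
\end{lem}

\begin{proof}
Suppose not. Then there is a sequence of examples, with $d$ and $\rho$ fixed,
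along which $\lambda\to0$ and $\|Z-Z'\|_1/\mu_1(Z)\to0$. By \eqref{normalize} we
may assume that $\|Z\|_1=d$, $\mu_1(Z)\ge1/d$ and $\|Z-Z'\|_1\to0$. We pass to
subsequences freely.

Let $R_w\subset\RR^d$ be the row space of $Z'_w$. The subspaces of $\RR^d$ form a
compact space, the disjoint union of the Grassmannians. So we may assume that the
empirical distribution of the $R_w$ converges weakly to a probability measure
$\nu$. For a subspace $R$ define
$$\varphi(R)=\int\dim(R\cap R')\,d\nu(R')-\rho\dim R .$$
Then $\varphi(\{0\})=0$ and $\varphi(\RR^d)<0$. Let $R_*$ have the largest
dimension among subspaces with $\varphi\ge0$. Choose $\xi\perp R_*$ with
$\|\xi\|_1=1$.

{\em Choice of one left vertex.} Let $\nu_u$ be the empirical distribution of
$R_w$ over the edges $uw$ at $u$. By \eqref{gap}, for each continuous $f$ the
variance of $\int f\,d\nu_u$ over $u$ is at most $\lambda^2\|f\|_\infty^2$. Apply
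this to a countable dense set of functions. It follows that, outside a set of
$o(N)$ vertices, $\nu_u\to\nu$ uniformly in a metric for weak convergence. We
discard three classes of left vertices.
\begin{itemize}
\item The exceptional set just described. It carries $o(1)$ of $\|Z\xi\|_1$, by
Lemma \ref{spread}.
\item Those with $\|Z_u-Z'_u\|_1>\|Z-Z'\|_1^{1/2}\|Z_u\|_1$. They also carry
$o(1)$.
\item Those with $\|Z_u\xi\|_1\le\|Z_u\|_1/(2d^2)$. They carry at most $1/(2d)$.
\end{itemize}
Since $\|Z\xi\|_1\ge1/d$, some $u$ remains. Put $Y=Z_u/\|Z_u\|_1$ and
$Y'=Z'_u/\|Z_u\|_1$. Then $Y\in\cV_\rho^d$, $\|Y-Y'\|_1\to0$ and $\nu_u\to\nu$.

We may assume that the seminorms $\zeta\mapsto\|Y\zeta\|_1$ on $\RR^d$ converge
to a seminorm $p$. It has $p(\xi)>0$. Hence $R=R_*+(\ker p)^\perp$ strictly
contains $R_*$, and so $\varphi(R)<0$. Let the $d'\ge1$ columns of $X$ be an
orthonormal basis of $R\cap R_*^\perp$. Because $R^\perp=R_*^\perp\cap\ker p$,
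the seminorm $p$ is a norm on $R\cap R_*^\perp$ and vanishes on $R^\perp$.
Therefore, for some $c>0$,
\begin{equation}\label{design.eq}
\mu_1(YX)\ge c\quad\text{eventually},\qquad\text{and}\qquad
\sum_i\dist(Y'_i,R)\to0,
\end{equation}
where $Y'_i$ are the rows of $Y'$.

{\em The blocks of $YX$ nearly have low rank.} Fix $\kappa>0$. For $j\ge1$ and a
subspace $R'$, let $f_j(R')$ be the least dimension of a subspace
$\Psi\subset\RR^{d'}$ such that
$$\dist(X^Tr,\Psi)<\kappa+j\dist(r,R)\qquad
\text{for all }r\in R'\text{ with }\|r\|_1=1 .$$
The condition is open in $R'$, so $f_j$ is upper semicontinuous. It is
nonincreasing in $j$. For fixed $R'$ and large $j$ we may take
$\Psi=X^T(R\cap R')$, which has dimension $\dim(R\cap R')-\dim(R_*\cap R')$. Thus
$$\lim_{j\to\infty}\int f_j\,d\nu\le\varphi(R)-\varphi(R_*)+\rho d'<\rho d' .$$
Fix $j$ with $\int f_j\,d\nu<\rho d'$. By upper semicontinuity,
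$\int f_j\,d\nu_u<\rho d'$ far enough along the sequence.

On each edge $uw$, move the rows of $Y'X$ to nearest points of a subspace $\Psi$
that attains $f_j(R_w)$. The resulting matrix $Y''$ has average block rank less
than $\rho d'$. By \eqref{design.eq}, $\|YX-Y''\|_1\le\kappa+o(1)$. Lemma
\ref{inner} now gives $c\le K\kappa$. This is false for small $\kappa$.
\end{proof}

From now on $\lambda\le\lambda_1$ and $\gamma\le1/(2K_1L_0^2)$. The third lemma
replaces blocks by single coordinates.

\begin{lem}\label{scalar}
Let $d\le L_0$. Let $R_1,\dots,R_{\bar n}$ be subspaces of $\RR^d$, at most
$2^{L_0+1}$ of them distinct, with $\sum_i\dim R_i\le(\rho-3\beta)d\bar n$. Then
every $X\in\cC^d$, with rows $X_i$, satisfies
$$\mu_1(BX)\le K_2\sum_i\dist(X_i,R_i).$$
\end{lem}

\begin{proof}
Assume $\mu_1(BX)>0$. Let the $i$th row of $X'$ be a nearest point of $R_i$ to
$X_i$. Take $G$ from \eqref{normalize} for the matrix $BX$, and put
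$\tau=\|B(X-X')G\|_1$.

On a group $g$, the matrix $X'G$ belongs to a set of type (a) with
$D\le\sum_{i\in g}\dim R_i+\beta Q$. Apply \eqref{fold.eq} on every group. This
gives $Z'$ with $\|BX'G-Z'\|_1\le\gamma(d+\tau)$. Within a group, if $w$ is not
the first vertex, then $\rank Z'_w\le\rank Z'_{>p}$ for each of the $\ell$ rows
$p$ of the preceding vertex. So $\sum_{w\in g}\rank Z'_w\le d+D/\ell$, and
$$\frac1N\sum_w\rank Z'_w\le\frac dQ+\beta+(\rho-3\beta)d\le(\rho-\beta)d .$$
Lemma \ref{design} yields $1/d\le K_1(\tau+\gamma(d+\tau))$, and hence
$\tau\ge1/(4K_1d)$. On the other hand $\tau\le d\|X-X'\|_1/\mu_1(BX)$. The lemma
follows with $K_2=4K_1L_0^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nsp}]
For sets $S_a\subset\{1,\dots,\bar n\}$ and a nonempty set $P$ of indices, put
$${\rm wt}(P)=\sum_{a\in P}|S_a|-\Big|\bigcap_{a\in P}S_a\Big| .$$
We prove the following claim by induction on $r\le L_0+1$. {\em There is $C_2$,
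independent of $n$ and $m$, such that if $x_1,\dots,x_r$ lie in one coset of
$\cC$ and
\begin{equation}\label{separated}
\|x_a-x_{a'}\|_1>C_2\big(\|(x_a)_{S_a^c}\|_1+\|(x_{a'})_{S_{a'}^c}\|_1\big)
\quad\text{for all }a\ne a',
\end{equation}
then ${\rm wt}(\{1,\dots,r\})\ge(r-1)(\rho-3\beta)\bar n$.}

The case $r=1$ is trivial. Suppose that $r\ge2$ and that there are
counterexamples with $C_2\to\infty$. Scale each to have diameter one. Then
$\|(x_a)_{S_a^c}\|_1\to0$ for all $a$. Along a subsequence, the seminorms
$\xi\mapsto\|\sum_a\xi_a(x_a-x_1)\|_1$ on $\RR^r$ converge. The quotient of
$\RR^r$ by the kernel of the limit has some dimension $d$ with $1\le d\le r-1$.
Choose a basis of it among the images of the coordinate vectors, and let the
columns of $X\in\cC^d$ be the corresponding differences $x_a-x_1$. Then
$\mu_1(X)$, and hence $\mu_1(BX)$, stays bounded away from zero. Moreover there
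are fixed vectors $\pi_a\in\RR^d$ with
$$\|x_a-x_1-X\pi_a\|_1\to0 .$$
Among them are $0$ and all the coordinate vectors of $\RR^d$.

Let $P_0=\{a:\pi_a=0\}$. For $1\le j\le d$, let $P_j$ be the set of $a$ for which
the last nonzero entry of $\pi_a$ is the $j$th. These $d+1$ sets are nonempty and
partition $\{1,\dots,r\}$. Points $\pi_a$ taken from different parts are affinely
independent. For a coordinate $i$ put
$$J_i=\{a:\ i\notin S_a\},\qquad
R_i=\{\pi_a-\pi_{a'}:\ a,a'\in J_i\}^\perp .$$
There are at most $2^r$ distinct $R_i$. For each pair $a,a'$, the sum of
$|\langle X_i,\pi_a-\pi_{a'}\rangle|$ over $i\notin S_a\cup S_{a'}$ tends to
zero. Hence $\sum_i\dist(X_i,R_i)\to0$. By Lemma \ref{scalar}, eventually
$\sum_i\dim R_i>(\rho-3\beta)d\bar n$.

If $J_i$ meets $k_i$ of the parts, then $\dim R_i\le d-\max(k_i-1,0)$. Put
$T_j=\bigcap_{a\in P_j}S_a$. The coordinate $i$ lies in exactly $d+1-k_i$ of the
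sets $T_j$. Therefore
$${\rm wt}(\{1,\dots,r\})-\sum_{j=0}^d{\rm wt}(P_j)
=\sum_j|T_j|-\Big|\bigcap_jT_j\Big|
\ge\sum_i\dim R_i>(\rho-3\beta)d\bar n .$$
Each part has fewer than $r$ elements. So eventually
${\rm wt}(P_j)\ge(|P_j|-1)(\rho-3\beta)\bar n$ by induction. Since
$d+\sum_j(|P_j|-1)=r-1$, the supposed counterexamples satisfy the claim. This
contradiction proves it.

Now take $r=L+1$, and let $S_a$ index the $s$ largest entries of $x_a$. By
\eqref{range2},
${\rm wt}(\{1,\dots,r\})\le(L+1)s<L(\rho-3\beta)\bar n$. So \eqref{separated}
fails. That is, among any $L+1$ points of a coset of $\cC$ there are two with
\begin{equation}\label{pair}
\|x-x'\|_1\le C_2(\sigma_s(x)+\sigma_s(x')) .
\end{equation}
The theorem follows by extending vectors from $\RR^n$ to $\RR^{\bar n}$ by zeros.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{sec.main}

The decoder repeats one step, which halves the uncertainty about the signal at
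the cost of a bounded number of guesses. Two lemmas prepare for that step.

\begin{lem}\label{greedy}
Let $\cS$ be a nonempty compact set of vectors such that $\mu_1(Z)\le\tau$ for
every matrix $Z$ with $d$ columns from $\cS$. Choose $h_1,h_2,\dots\in\cS$ in
turn, each as far as possible from the span of the earlier ones. Then every point
of $\cS$ is within $2^d\tau$ of the span of $h_1,\dots,h_{d-1}$.
\end{lem}

\begin{proof}
Let $a_1\ge\dots\ge a_d$ be the successive maximal distances, and assume
$a_d>0$. Take $\xi$ with $\|\xi\|_1=1$ and $\|\sum_j\xi_jh_j\|_1\le\tau$. Modulo
the span of $h_1,\dots,h_{j-1}$, the triangle inequality gives
$|\xi_j|a_j\le\tau+a_j\sum_{i>j}|\xi_i|$. So
$|\xi_j|\le\tau/a_d+\sum_{i>j}|\xi_i|$ for all $j$, and $1\le2^d\tau/a_d$.
\end{proof}

We apply this lemma only to unions of boundedly many rational polytopes, each
described by boundedly many variables and inequalities. The maxima are attained
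at vertices, so the span can be computed in polynomial time.

\begin{lem}\label{threshold}
An $N\times N$ matrix $F$ with $|F_{uw}|\le W_{uw}$ for all $u,w$ has at most
$\lambda^{-2}$ singular values that are at least $\sqrt{2\lambda}$.
\end{lem}

\begin{proof}
Suppose there are $k\ge1$ of them. Let $a_u,b_w\in\RR^k$ be the rows of the
matrices of the corresponding left and right singular vectors. Put
$\tilde a_u=a_u\otimes a_u/\|a_u\|_2$, with $\tilde a_u=0$ if $a_u=0$, and define
$\tilde b_w$ in the same way. Then $\sum_u\|\tilde a_u\|_2^2=k$ and
$$\Big\|\sum_u\tilde a_u\Big\|_2^2\le\sum_{u,u'}|\langle a_u,a_{u'}\rangle|
\le N\Big(\sum_{u,u'}\langle a_u,a_{u'}\rangle^2\Big)^{1/2}=N\sqrt k,$$
and likewise for $\tilde b_w$. The Cauchy--Schwarz inequality and \eqref{gap}
give
\begin{align*}
2\lambda k^2\le\Big(\sum_{u,w}F_{uw}\langle a_u,b_w\rangle\Big)^2
&\le\sum_{u,w}W_{uw}\langle\tilde a_u,\tilde b_w\rangle\,
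\sum_{u,w}W_{uw}\|a_u\|_2\|b_w\|_2\\
&\le(\sqrt k+\lambda k)\,k .
\end{align*}
Hence $k\le\lambda^{-2}$.
\end{proof}

\begin{lem}\label{halve}
For a suitable choice of $\lambda$ and $\gamma$, the following can be done in
polynomial time. Given rational $x^0\in\RR^{\bar n}$ and $r>0$, compute a list of
points of $x^0+\cC$, of length bounded in terms of $\beta$, such that every
$x\in x^0+\cC$ with
$$\|B(x-x^0)\|_1\le r\qquad\text{and}\qquad\sigma_s(x)\le\gamma r$$
satisfies $\|B(x-x^1)\|_1\le r/2$ for some $x^1$ in the list.
\end{lem}

\begin{proof}
Fix such an $x$ and a nearest $x'\in\Sigma_s$. Put $h=B(x-x^0)\in\cT$ and
$h'=B(x'-x^0)$. Then $\|h\|_1\le r$ and $\|h-h'\|_1\le\gamma r$. All the
subspaces below are computed from $x^0$ alone.

\medskip
{\em Step 1: small subspaces at right vertices, some of them wrong.}
Let $w$ be a right vertex, preceded by $a$ others in its group $g$. Call an
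integer $k\ge0$ {\em small for $w$} if $k+1+\beta b<a\ell$. If there is no such
$k$, put $\cY_w=\{0\}$. Otherwise consider the vectors $B_0(\xi-cx^0_g)$ of
$\ell^1$ norm at most one, where $c\in\RR$ and $\|\xi\|_0$ is small for $w$. Let
$\cS_w$ be the set of their parts at $w$.

Any $L_0$ of these vectors form a matrix $B_0X$, with $X$ in a set of type (b)
for which $D<L_0a\ell$. The matrix $Z'$ in \eqref{fold.eq} then has
$\rank Z'_{>a\ell}<L_0$. So any $L_0$ columns from $\cS_w$ have
$\mu_1\le\gamma L_0$. Lemma \ref{greedy} gives a subspace $\cY_w$ of dimension
less than $L_0$ such that $\cS_w$ lies within $O(\gamma)$ of it.

Call $w$ {\em good} if $\|x'_g\|_0$ is small for $w$, and {\em bad} otherwise.
For good $w$ we have $\dist(h'_w,\cY_w)=O(\gamma)\|h'_g\|_1$. Hence
\begin{equation}\label{step1}
\sum_{w\ {\rm good}}\dist(h_w,\cY_w)=O(\gamma r).
\end{equation}
The group $g$ contains at most
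$1+(\|x_g'\|_0+1+\beta b)/\ell\le\|x'_g\|_0/\ell+2\beta Q$ bad vertices. By
\eqref{range2}, at most $(\rho-2\beta)N$ vertices are bad in total.

\medskip
{\em Step 2: small subspaces at all vertices.}
For an edge $e=uw$, let $\cY_e\subset\RR^t$ be the restriction of $\cY_w$ to $e$.
For a left vertex $u$ and $\zeta\in\cV_\rho$ put
$$E_u(\zeta)=\gamma\|\zeta\|_1+
\min_{|J|\le(\rho-\beta)\Delta}\ \sum_{e\notin J}\dist(\zeta_e,\cY_e),$$
where $J$ is a set of edges at $u$. Take $d=L_0^2$ vectors with $E_u\le1$, and
let $J_1,\dots,J_d$ attain their minima. Move the blocks of the $j$th vector
outside $J_j$ to nearest points of the spaces $\cY_e$. The total change is at
most $d$. The new matrix has rank at most $L_0+\#\{j:e\in J_j\}$ on the edge $e$,
so its average block rank is at most $L_0+(\rho-\beta)d=\rho d$. Apply Lemma
\ref{inner}, and then Lemma \ref{greedy} to the set $\{E_u\le1\}$. We obtain
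$\cU_u\subset\cV_\rho$, of dimension less than $L_0^2$, with
$\dist(\zeta,\cU_u)=O(E_u(\zeta))$ for all $\zeta\in\cV_\rho$.

By \eqref{gap}, at most $\lambda^2N/\beta^2$ left vertices have more than
$(\rho-\beta)\Delta$ edges to bad vertices. By Lemma \ref{spread} they carry
$O(\sqrt\lambda\,r)$ of $\|h\|_1$. At the other left vertices, take $J$ to be the
set of edges to bad vertices and use \eqref{step1}. With
$\kappa=\gamma+\sqrt\lambda$, this gives
\begin{equation}\label{left}
\sum_u\dist(h_u,\cU_u)=O(\kappa r).
\end{equation}

Repeat the construction at the right vertices. Use $\cV_\beta$ in place of
$\cV_\rho$, the restrictions of the $\cU_u$ in place of the $\cY_e$, and take
$J=\emptyset$ and $d=L_0^3$. The average block rank is now at most
$L_0^2=\beta d$. We obtain $\cU_w\subset\cV_\beta$, of dimension less than $d_0$,
with
\begin{equation}\label{right}
\sum_w\dist(h_w,\cU_w)=O(\kappa r).
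\end{equation}

\medskip
{\em Step 3: one small subspace for the whole vector.}
For each vertex $v$, take an Auerbach basis $\phi_{v,i}$ of $\cU_v$, with
biorthogonal vectors $\psi_{v,i}$. Add zero vectors so that $1\le i\le d_0$.
(In bounded dimension such a basis is found by maximizing a determinant over the
vertices of the unit ball, and the $\psi_{v,i}$ by linear programming.) Put
$f_i(u)=\langle\psi_{u,i},h_u\rangle$ and $g_j(w)=\langle\psi_{w,j},h_w\rangle$.
Regard the $\phi_{v,i}$ as vectors in $\RR^{\bar n}$. By \eqref{left} and
\eqref{right},
\begin{equation}\label{expand}
\Big\|h-\sum_{u,i}f_i(u)\phi_{u,i}\Big\|_1+
\Big\|h-\sum_{w,j}g_j(w)\phi_{w,j}\Big\|_1=O(\kappa r).
\end{equation}

Let $M\ge1$. Form $\tilde\phi_{w,j}$ from $\phi_{w,j}$ by setting to zero the
edge blocks of norm greater than $M/\Delta$. By \eqref{heavy}, this changes it by
at most $K^2/M$. Form $\tilde g_j$ from $g_j$ by setting it to zero where
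$\|h_w\|_1>Mr/N$. There are at most $N/M$ such vertices. Since
$|g_j(w)|\le\|h_w\|_1$, Lemma \ref{spread} and \eqref{expand} give
$$\Big\|h-\sum_{w,j}\tilde g_j(w)\tilde\phi_{w,j}\Big\|_1
=O(\kappa+M^{-1/4})\,r,\qquad\|\tilde g_j\|_2\le r\sqrt{M/N}.$$
Define $N\times N$ matrices by
$F_{ij}(u,w)=\langle\psi_{u,i},\tilde\phi_{w,j}\rangle$, the inner product being
taken over the edges between $u$ and $w$. Applying the functionals $\psi_{u,i}$
to the last estimate, we find
$$\Big\|f_i-\sum_jF_{ij}\tilde g_j\Big\|_1=O(\kappa+M^{-1/4})\,r .$$

We have $|F_{ij}(u,w)|\le MW_{uw}$. By Lemma \ref{threshold}, an approximate
singular value decomposition yields a rational subspace $\cW_{ij}$ of dimension
at most $\lambda^{-2}$ such that every $F_{ij}g$ is within Euclidean distance
$2M\sqrt\lambda\,\|g\|_2$ of it. Thus
$\dist(F_{ij}\tilde g_j,\cW_{ij})\le2M^{3/2}\sqrt\lambda\,r$. Let
$$\cW=\Big\{\sum_{u,i}f'_i(u)\phi_{u,i}:\ f'_i\in\sum_j\cW_{ij}\Big\}.$$
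Its dimension is at most $d_0^2\lambda^{-2}$, and by \eqref{expand}
$$\dist(h,\cW)=O\big(M^{-1/4}+M^{3/2}\sqrt\lambda+\gamma\big)\,r .$$
The implied constant depends only on $\beta$. We now fix $M$, and then
$\lambda\le\lambda_1$ and $\gamma\le1/(2K_1L_0^2)$, so that the right side is at
most $r/8$.

Finally, use a grid in an Auerbach basis of $\cW$ to form an $r/8$-net of the
ball of radius $2r$ in $\cW$. The net has bounded size, and one of its points is
within $r/4$ of $h$. Replace each net point by a nearest point $h^1\in\cT$, found
by linear programming. One such $h^1$ is within $r/2$ of $h$. The list consists
of the points $x^1=x^0+B^{-1}h^1$.
\end{proof}

All parameters are now fixed, so $C_1$ and $C_2$ depend only on $\epsilon$.

\begin{proof}[Proof of Theorem \ref{main}]
Let $A^\dagger=A^T(AA^T)^{-1}$ and $y=(A^\dagger z,0)\in\RR^{\bar n}$. For
$x\in\RR^n$, the vector $x'=x+A^\dagger(z-Ax)$ satisfies $(x',0)\in y+\cC$ and
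$\|x'-x\|_1\le2\sqrt n\,\|Ax-z\|_2$. So it is enough to compute at most $L$
points such that every $x\in y+\cC$ is within $O(\sigma_s(x))+\eta$ of one of
them. Their first $n$ entries are the output.

Put $\cX(\tau)=\{x\in y+\cC:\sigma_s(x)\le\tau\}$. In this proof, balls are taken
in the norm $\|B\cdot\|_1$. Fix $j$ so large that $2^j\ge4+12C_1C_2$ and
$c:=2^{-j}\gamma\le1/(2K_2)$. Let $r_0=2K_2\|y\|_1+\eta$. For
$r=r_0,r_0/2,r_0/4,\dots$ we construct a set $\cL_r$ of at most $L$ points of
$y+\cC$ such that the balls of radius $r$ about them cover $\cX(cr)$.

Lemma \ref{scalar} with $d=1$ shows that
$\|B(x-y)\|_1\le K_2(\|y\|_1+\sigma_s(x))$ on $y+\cC$. Hence $\cL_r=\{y\}$ has
the covering property for every $r\ge r_0$.

Given $\cL_r$, put $r'=2^{-j}r$, so that $cr=\gamma r'$. Apply Lemma \ref{halve}
$j$ times in succession to all current centers. This covers $\cX(cr)$ by a
bounded number of balls of radius $r'$ with centers in $y+\cC$. Then do the
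following.
\begin{itemize}
\item Write each center as $y$ plus a combination of a fixed rational basis of
$\cC$ with unit $\ell^1$ norms. Round the coefficients to multiples of
$r'/\bar n$, and enlarge the radius to $2r'$.
\item Discard the centers with $\sigma_s>3C_1r'$. Their balls do not meet
$\cX(cr)$.
\item Among the remaining centers, let $\cL_{r/2}$ be a maximal set with pairwise
$\ell^1$ distances greater than $6C_1C_2r'$.
\end{itemize}
By \eqref{pair}, $\cL_{r/2}$ has at most $L$ points. The balls of radius
$(2+6C_1C_2)r'\le r/2$ about them cover $\cX(cr)$, and hence $\cX(cr/2)$.

Stop when $r$ falls below a small constant multiple of $\eta$. The number of
rounds is polynomial in the input length, and the rounding keeps all bit lengths
polynomial. Let $\cL$ be the union of the sets $\cL_r$. Given $x\in y+\cC$, use
the smallest available $r$ with $cr\ge\sigma_s(x)$. It shows that some
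$\hat x\in\cL$ has
$$\|x-\hat x\|_1\le O(\sigma_s(x))+c'\eta,$$
where the constant $c'$ is as small as we please. Also
$\sigma_s(\hat x)\le\sigma_s(x)+\|x-\hat x\|_1$.

Now go through $\cL$ in order of increasing $\sigma_s$. Keep a point $\hat x$
unless it is within $2C_2\sigma_s(\hat x)$ of a point already kept. By
\eqref{pair}, at most $L$ points are kept. Every $x\in y+\cC$ is within
$O(\sigma_s(x))+(1+2C_2)c'\eta$ of one of them. This proves \eqref{error}.
\end{proof}

To obtain \eqref{error2}, append $\lceil\epsilon n\rceil$ rows of independent
random signs to $A$, and orthogonalize them against the earlier rows. With
probability $1-\exp(-\Omega(n))$, the enlarged matrix $A'$ satisfies
$\|h\|_2=O(n^{-1/2})\|h\|_1$ on its kernel \cite{kashin,bddw}. Decode from the
first $m$ entries of $z$, and replace each output by an $\ell^1$-nearest solution
of $A'x=z$. This at most doubles its distance to the solution
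$x+A'^\dagger(z-A'x)$. The difference now lies in $\ker A'$, so \eqref{error2}
follows.

\subsection{Proofs of Proposition \ref{lower} and Corollary \ref{exact}}

We include the short proof of the proposition. Put $k=s+\lfloor s/L\rfloor$, and
suppose that $m<k$. Then some nonzero $h\in\ker A$ is supported on the first $k$
coordinates. Split these into sets $T_0,\dots,T_L$, each of size at least
$\lfloor s/L\rfloor$, and let $x=\sum_jj\,h_{T_j}$. The vectors $x-jh$,
$0\le j\le L$, are distinct and have the same measurements. The $j$th vanishes on
$T_j$, so all of them are $s$-sparse. This proves the proposition.

For the corollary, \eqref{range} holds with $L=\lceil1/\epsilon\rceil$, both for
$s$ and for $s+1$. Theorem \ref{nsp} bounds the number of solutions. With $z=0$
it also shows that any $s+1$ columns of $A$ are independent. So for rational $z$
the $s$-sparse solutions are rational, of polynomial bit length. Take $\eta$
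smaller than half the resulting lower bound on their nonzero entries. Then the
support of each solution is contained in the set of the $s$ largest entries of
some $\hat x_j$, and a linear system on that set gives the solution exactly.

Finally, let $|S|,|S'|\le s$ with $S\not\subset S'$. By independence, the vectors
$x$ supported on $S$ for which $Ax$ lies in the span of the columns in $S'$ form
a proper subspace. Outside these subspaces, $x$ is the only $s$-sparse solution.
\qed

\subsection{Proof of Theorem \ref{lqthm}}

(i) Put $s'=s+\lceil\epsilon n/2\rceil$, so that $2s'\le m-\epsilon n$. Let
$h\in\ker A$ with $\|h\|_1=1$, and let $T$ index its $s'$ largest entries. Apply
Theorem \ref{nsp} with $L=1$ to $h-h_T$ and $-h_T$. It gives
$1\le C\sigma_{2s'}(h)$. So at least $2s'$ entries of $h$ have absolute value at
least $1/(Cn)$. For $|S|\le s$ and $q<\min(1,\epsilon/C)$ it follows that
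$$(Cn)^q\|h_S\|_q^q\le s^{1-q}(Cn)^q\le s+qCn<s+\epsilon n
\le(Cn)^q\|h_{S^c}\|_q^q .$$
By homogeneity, $\|h_S\|_q^q<\|h_{S^c}\|_q^q$ for all nonzero $h\in\ker A$. Hence
$\|x+h\|_q^q>\|x\|_q^q$ whenever $x$ is supported on $S$.

(ii) Put $s=\lfloor m-2\epsilon n\rfloor-1$, so that
$s\ge m-3\epsilon n\ge\epsilon n$. The objective in \eqref{lq} is concave on each
orthant. So it has a minimizer $x^*$ that is a basic solution of \eqref{system},
with at most $m$ nonzero entries, of polynomial bit length. Let
$\Phi=\|x^*\|_q^q$. If $x^*\in\Sigma_s$, then Corollary \ref{exact} finds it.

Otherwise there is a power of two, $\tau$, such that the $(s+1)$st largest of the
$|x_i^*|$ lies in $[\tau,2\tau)$. Then $\Phi\ge s\tau^q$ and
$\sigma_s(x^*)\le2n\tau$. By Theorem \ref{main} with $\eta=\tau$, one of the
outputs, $x'$, satisfies $\|x'-x^*\|_1=O(n\tau)$. There are polynomially many
choices of $\tau$ and $x'$, and we try them all.

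Put $w_i=|x'_i|+\tau$ and $v_i=\max(|x_i^*|,\tau)$. Let $\hat x$ be a basic
optimal solution of the linear program
$$\min\sum_iw_i^{q-1}|x_i|\quad\text{subject to}\quad Ax=z,$$
with the weights rounded to rationals within a factor of two. Its support $T$ has
at most $m$ elements. We use H\"older's inequality in the form
\begin{equation}\label{holder}
\sum_{i\in I}|a_i|^q\le\Big(\sum_{i\in I}p_i^{q-1}|a_i|\Big)^q
\Big(\sum_{i\in I}p_i^q\Big)^{1-q},\qquad p_i>0 .
\end{equation}
Since $n\tau^q=O(\Phi)$ and $w_i\le2v_i+|x_i'-x_i^*|$, both $\sum_iv_i^q$ and
$\sum_iv_i^{q-1}w_i$ are $O(\Phi)$. By \eqref{holder}, so is $\sum_iw_i^q$.
Therefore
$$\sum_iw_i^{q-1}|\hat x_i|\le4\sum_iw_i^{q-1}|x^*_i|
\le4\sum_iw_i^q+4\tau^{q-1}\|x'-x^*\|_1=O(\Phi).$$
Also $\sum_{i\in T}v_i^q\le\Phi+(m-s)\tau^q\le(m/s)\Phi$. Apply \eqref{holder} on
$T$, first with $(a,p)=(w,v)$ and then with $(a,p)=(\hat x,w)$. We get
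$$\sum_{i\in T}w_i^q\le O(1)^q\,\frac ms\,\Phi\qquad\text{and}\qquad
\|\hat x\|_q^q\le O(1)^q\,\frac ms\,\Phi .$$
Return the best of all the candidates, comparing their objective values to within
a factor $2^q$. This completes the proof. \qed

\end{document}
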